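# PRECONDITIONED DPO IN PARAMETER SPACE: A SHARP THRESHOLD BETWEEN CONVERGENCE AND UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned direct preference optimization (PDPO) computes a damped Newton direction for the response scores and passes it to the policy parameters through the transposed Jacobian. Its existing theory omits the second operation. We ask how much damping makes the complete algorithm converge for every log-linear policy, and we answer exactly on every connected comparison graph. With comparison weights $n_{yz}$ and KL coefficient $\beta$, the critical damping is $\beta^2\Gamma$, where
$$\Gamma=\max_{\{w,l\}\text{ an edge}}\ \sum_{z\neq w,l}\max\{n_{wz},n_{lz}\}.$$
At or above this value, PDPO converges linearly for all features, but the preconditioner improves the condition number by a factor of at most two. Below it, PDPO is *universal*: started at the reference policy, with Bradley–Terry labels that the policy class fits exactly, it can follow any continuous inward-pointing vector field on a ball, to any accuracy and for all time. In particular, it can stop at a suboptimal policy or circle forever on problems that plain DPO solves.

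## 1 INTRODUCTION

Direct preference optimization (DPO) (Rafailov et al., 2023) fits a policy to pairwise preferences. As a function of the response scores $u$, its loss $\mathcal L$ is convex, and its Hessian is a weighted Laplacian of the comparison graph. Anonymous (2027) used this structure to represent the direction $d=-(\nabla^2\mathcal L+\gamma I)^{-1}\nabla\mathcal L$ by random walks, and proved fast local convergence of the update $u\leftarrow u+d$ as the damping $\gamma$ tends to zero.

A policy, however, has parameters $\theta$ that are shared among prompts. The algorithm proposed in that work, PDPO, therefore performs $\theta\leftarrow\theta+\eta J^\top d$, where $J$ is the Jacobian of the scores. The preconditioner now stands between $J^\top$ and the gradient, and the update need not be a descent direction, even when $J$ is constant. For large $\gamma$, PDPO approaches rescaled gradient descent, whereas acceleration calls for small $\gamma$. This raises the question: *on a given comparison graph, how small can the damping be if PDPO is to converge whatever the features are?*

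**Contributions.** We answer this question for log-linear policies.

Firstly, we identify the critical damping $\beta^2\Gamma$. At or above it, the preference probabilities predicted by the linearized step stay in $[0,1]$ (Proposition 4.2). We deduce that $-d$ is a cocoercive operator, although it is not a gradient in general (Proposition 4.3).

Secondly, we prove that in this regime PDPO converges for all features, with exact directions or with random-walk estimates (Theorem 5.1). The same regime permits almost no acceleration (Corollary 5.2).

Finally, for every smaller positive damping, three prompts and two parameters suffice to trap PDPO at a suboptimal policy on realizable data (Proposition 6.2). With $k+2$ parameters, PDPO simulates arbitrary $k$-dimensional dynamics (Theorem 6.4). There is no intermediate regime.

## 2 RELATED WORK

We review convergence results for DPO and the sources of our techniques.

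**Convergence of DPO.** The closest work is Anonymous (2027), whose Theorem 6.1 and Proposition 6.2 are local and treat the scores as free variables. The quadratic rate of Shi et al. (2025) is also tabular. Chandran et al. (2025) and Kim et al. (2026) analyzed offline and on-policy DPO, respectively, without a preconditioner. Chen et al. (2026) showed that iterative DPO can cycle when the sampling and reference policies are updated and the preferences contain a Condorcet cycle. In our constructions the data are fixed, transitive and realizable, so the failure is due to the optimizer alone.

**Newton steps on model outputs.** Backpropagating a second-order direction computed in output space also underlies the methods of Holl et al. (2022) and Petersen et al. (2024). It differs from the natural gradient (Amari, 1998), which preconditions after applying $J^\top$ and always gives a descent direction. That a sound tabular update can fail under linear function approximation is familiar from reinforcement learning (Baird, 1995). We know of no earlier exact damping threshold or universality theorem for output-space Newton steps.

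**Universality of dynamics.** Smale (1976) embedded arbitrary dynamics in an attracting set of a competitive system, and Andrade et al. (2021) proved a universality theorem for learning in games. We borrow the idea of an attracting set that carries the prescribed dynamics. We also extend the argument of Leshno et al. (1993), which extracts polynomials from rescaled ridge functions. Here the coefficients must be positive, and the output matrix must be the transpose of the input matrix. These constraints are what make a threshold possible.

## 3 PRELIMINARIES: PDPO WITH LOG-LINEAR POLICIES

Let the responses be $1,\dots,K$. The comparison graph $\mathcal G$ has weights $n_{yz}=n_{zy}\ge0$ with $n_{yy}=0$, and its edges are the pairs with $n_{yz}>0$. The label $p_{yz}=1-p_{zy}\in[0,1]$ is the fraction of comparisons that $y$ wins against $z$. With $\sigma$ the logistic function, the loss of one prompt and its preconditioned direction are
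$$\mathcal L(u)=-\sum_{y\ne z}n_{yz}p_{yz}\log\sigma(u_y-u_z),\qquad d(u)=-(H+\gamma I)^{-1}\nabla\mathcal L(u),\tag{1}$$
where $H=\nabla^2\mathcal L(u)$ and $\gamma>0$. We have set $\beta=1$. The general case follows on replacing $(u,\gamma,\eta)$ by $(\beta u,\gamma/\beta^2,\eta/\beta^2)$.

The map $d$ is smooth in $(u,p)$, and it is uniformly bounded because $\nabla\mathcal L$ is. It is invariant under $u\mapsto u+c\mathbf 1$ and takes values in $\mathcal H=\mathbf 1^\perp$. For Bradley–Terry labels $p_{yz}=\sigma(r_y-r_z)$ we write $d(u;r)$, so that $d(r;r)=0$.

A log-linear policy has the form $\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(\phi(x,y)^\top\theta)$. Its scores at a prompt equal $J\theta$ up to a multiple of $\mathbf 1$, where $J$ has rows $\phi(x,y)^\top$. By the properties of $d$ above, this multiple does not affect the update.

**Definition 3.1.** A *problem on $\mathcal G$* consists of finitely many prompts $i$, each with comparison graph $\mathcal G$, a weight $\alpha_i>0$, a feature matrix $J_i\in\mathbb R^{K\times m}$ and labels in $(0,1)$. It is *realizable* if there is $\theta^\star$ such that prompt $i$ has the Bradley–Terry labels of $r_i=J_i\theta^\star$. In this case, $\theta$ is *optimal* if every $J_i(\theta-\theta^\star)$ is a multiple of $\mathbf 1$.

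Let $d_i$ be the direction (1) of prompt $i$. Full-batch PDPO, started at the reference policy, is
$$\theta^{t+1}=\theta^t+\eta F(\theta^t),\qquad\theta^0=0,\qquad F(\theta)=\sum_i\alpha_iJ_i^\top d_i(J_i\theta).\tag{2}$$
Normalizing the weights only rescales $\eta$. The DPO objective $\sum_i\alpha_i\mathcal L_i(J_i\theta)$ is smooth and convex and has a minimizer, so gradient descent with a small step solves every such problem.

## 4 CRITICAL DAMPING OF THE COMPARISON GRAPH

We impose the following assumption throughout.

**Assumption 4.1.** The graph $\mathcal G$ is connected, and $K\ge3$.

Define the critical damping and the maximum degree by
$$\Gamma=\max_{w,l:\ n_{wl}>0}\ \sum_{z\ne w,l}\max\{n_{wz},n_{lz}\},\qquad\Delta=\max_y\sum_zn_{yz}.\tag{3}$$
A vertex $w$ of degree $\Delta$ has at least two neighbors, since otherwise its only neighbor would have a larger degree. Taking the lightest edge at $w$ in (3) gives
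$$\Delta\le2\Gamma.\tag{4}$$

Write $\sigma_{yz}=\sigma(u_y-u_z)$ and $s_{yz}=d_y-d_z$. The Hessian $H$ is the Laplacian with weights $h_{yz}=n_{yz}\sigma_{yz}\sigma_{zy}$. Introduce the *linearized probabilities*
$$q_{yz}=\sigma_{yz}+\sigma_{yz}\sigma_{zy}s_{yz},\qquad\text{for which}\qquad1-q_{yz}=q_{zy}=\sigma_{zy}(1-\sigma_{yz}s_{yz}).\tag{5}$$
The linear system in (1) then reads
$$\gamma d_y=\sum_zn_{yz}(p_{yz}-q_{yz}).\tag{6}$$

**Proposition 4.2.** *If $\gamma\ge\Gamma$, then $q_{yz}\in[0,1]$ on every edge, for all scores and all labels.*

*Proof.* Fix $u$ and $p$. As $\gamma\to\infty$, we have $q_{yz}\to\sigma_{yz}\in(0,1)$. Suppose that $q_{yz}\notin(0,1)$ for some edge and some $\gamma>\Gamma$, and take the largest such $\gamma$. By continuity, $q\in[0,1]$ on all edges, and $q_{wl}=1$ on some edge. Thus $s_{wl}=1/\sigma_{wl}$. Subtracting (6) at $l$ from (6) at $w$ gives
$$\frac{\gamma}{\sigma_{wl}}\le\sum_{z\ne w,l}\big[n_{wz}(1-q_{wz})+n_{lz}q_{lz}\big].\tag{7}$$
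If $u_w\le u_l$, the left side is at least $2\gamma$ and the right side is at most $2\Gamma$, which is impossible.

Let $u_w>u_l$. We claim that each bracket in (7) is at most $\max\{n_{wz},n_{lz}\}$. This is clear unless $z$ is a common neighbor, in which case it suffices to prove $q_{wz}\ge q_{lz}$. With $s_{wl}$ fixed, both quantities are increasing affine functions of $s_{lz}$. They take the values $0$ and $1$ at the respective points
$$q_{lz}:\quad-\frac1{\sigma_{zl}},\ \ \frac1{\sigma_{lz}};\qquad\qquad q_{wz}:\quad-\frac1{\sigma_{zw}}-s_{wl},\ \ \frac1{\sigma_{wz}}-s_{wl}.$$
Since $\sigma_{zw}<\sigma_{zl}$, $\sigma_{wz}>\sigma_{lz}$ and $s_{wl}>0$, the function $q_{wz}$ reaches both values earlier. Hence it reaches every value in $[0,1]$ earlier, and the claim follows from $q_{lz}\in[0,1]$.

Now (7) gives $\gamma<\Gamma$, a contradiction. The case $\gamma=\Gamma$ follows by continuity. □

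To see why these probabilities matter, differentiate (6) with respect to $u$. This gives
$$\mathrm Dd(u)=-M,\qquad M=(H+\gamma I)^{-1}\widetilde H,\tag{8}$$
where $\widetilde H$ is the Laplacian with the possibly negative weights
$$\widetilde h_{yz}=h_{yz}\big[1+(1-2\sigma_{yz})s_{yz}\big]=n_{yz}\big[q_{yz}\sigma_{zy}^2+(1-q_{yz})\sigma_{yz}^2\big].\tag{9}$$
Proposition 4.2 makes these weights positive. A product of two positive semidefinite matrices can still have an indefinite symmetric part, but the next result shows that no further damping is needed.

**Proposition 4.3.** *Let $\gamma\ge\Gamma$. For all scores and labels, $x^\top Mx>0$ whenever $x\notin\operatorname{span}\{\mathbf 1\}$. Moreover, $-d$ is cocoercive:*
$$\langle d(u')-d(u),\,u-u'\rangle\ge\tfrac1{400}\|d(u)-d(u')\|^2\qquad\text{for all }u,u'.\tag{10}$$

*Proof.* See Section A.1. □

The excluded case $K=2$, where $\Gamma=0$, is elementary. By (5) and (6), $q_{12}$ lies between $\sigma_{12}$ and $p_{12}$. Hence $M$ is symmetric positive semidefinite, and PDPO is gradient descent on a convex function for every $\gamma>0$.

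## 5 CONVERGENCE AT AND ABOVE THE THRESHOLD

The iterates (2) stay in $\mathcal W=\sum_iJ_i^\top\mathcal H$, the orthogonal complement of the directions that change no score difference. Let $\Lambda=\|\sum_i\alpha_iJ_i^\top J_i\|$.

**Theorem 5.1 (Global convergence).** *Let $\gamma\ge\Gamma$. For every problem on $\mathcal G$, the field $F$ has a unique zero $\bar\theta$ in $\mathcal W$, which is optimal if the problem is realizable.*

*(i) If $\eta>0$ and $400\eta\Lambda\le1$, the iterates (2) converge linearly to $\bar\theta$.*

*(ii) Replace $F(\theta^t)$ by a conditionally unbiased, uniformly bounded estimate in $\mathcal W$, and use deterministic steps $\eta_t>0$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\theta^t\to\bar\theta$ almost surely.*

*Proof.* See Section A.2. □

Part (ii) covers sampled prompts with either offline oracle of Anonymous (2027), including the random-walk estimator. The guarantee comes at the following price.

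**Corollary 5.2.** *Let $\gamma\ge\Gamma$, and consider a realizable problem whose DPO objective has Hessian $G$ at $\theta^\star$. Then $G/(2\gamma)\preceq-\mathrm DF(\theta^\star)\preceq G/\gamma$. Hence preconditioning reduces the condition number on $\mathcal W$ by a factor of at most two.*

*Proof.* At $\theta^\star$ every $d_i$ vanishes, so $M=(H+\gamma I)^{-1}H$ for each prompt. Since $h_{yz}\le n_{yz}/4$, inequality (4) gives $\|H\|\le\Delta/2\le\gamma$. Thus $H/(2\gamma)\preceq M\preceq H/\gamma$, and we sum over prompts. □

## 6 UNIVERSALITY BELOW THE THRESHOLD

Throughout this section, $0<\gamma<\Gamma$. A linearized probability can now exceed one, and the preconditioned direction can point away from the true rewards.

**Lemma 6.1.** *There are $b,r\in\mathbb R^K$ such that, with $v=r-b$, the bounded smooth function $f(\tau)=\langle v,d(b+\tau v;r)\rangle$ satisfies*
$$\lim_{\tau\to-\infty}f(\tau)>0,\qquad f(0)<0,\qquad f(1)=0.$$

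*Proof.* See Section B.1. □

This lemma has two consequences. The first is a spurious attractor that captures the reference policy.

**Proposition 6.2.** *There is a realizable problem on $\mathcal G$ with three prompts, true parameter $\zeta^\star\in\mathbb R^2$ and PDPO field $P$, together with a zero $\bar\zeta$ of $P$, such that:*

*(i) $\bar\zeta$ is not optimal and is linearly independent of $\zeta^\star$;*

*(ii) $\langle P(\zeta),\zeta-\bar\zeta\rangle\le-c\|\zeta-\bar\zeta\|^2$ near $\bar\zeta$, for some $c>0$;*

*(iii) the solution of $\dot\zeta=P(\zeta)$ from $0$ converges to $\bar\zeta$, and so do the iterates (2) for all sufficiently small $\eta$.*

*Proof.* See Section B.2. □

The second consequence is that, if offsets in the scores are allowed, PDPO fields approximate every vector field. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$.

**Proposition 6.3.** *The finite sums*
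$$\xi\mapsto\sum_i\alpha_iA_i^\top d(b_i+A_i\xi;r_i),\qquad\alpha_i>0,\quad A_i\in\mathbb R^{K\times k},\quad b_i,r_i\in\mathbb R^K,\tag{11}$$
*are dense in $C(\mathbb B;\mathbb R^k)$.*

*Proof.* See Section B.3. □

The fields (11) have nonzero scores at $\xi=0$ and need not be realizable. Two additional parameters, held at the spurious attractor, remove both defects.

**Theorem 6.4 (Universality).** *Let $X:\mathbb B\to\mathbb R^k$ be continuous, with $\langle X(\xi),\xi\rangle<0$ whenever $\|\xi\|=1$, and let $\varepsilon>0$. There is a realizable problem on $\mathcal G$ with parameters $\theta=(\xi,\zeta)\in\mathbb R^k\times\mathbb R^2$ that has the following property. For every sufficiently small $\eta$, there is $t_0$ such that the iterates (2) satisfy $\|\xi^t\|\le\varepsilon$ for $t\le t_0$, and*
$$\xi^t\in\mathbb B,\qquad\Big\|\frac{\xi^{t+1}-\xi^t}{\eta}-X(\xi^t)\Big\|\le\varepsilon\qquad\text{for all }t\ge t_0.\tag{12}$$

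*Proof.* See Section B.4. □

Theorem 5.1 and Proposition 6.2 together answer the question of Section 1. For $\gamma>0$, *PDPO with sufficiently small steps solves every realizable problem on $\mathcal G$ if and only if $\gamma\ge\beta^2\Gamma$.*

## 7 EXAMPLES

**Thresholds.** With unit weights, $\Gamma$ is the largest number of other responses adjacent to at least one end of an edge. The table lists its value on the six graph families tested by Anonymous (2027), for $K\ge6$.

| Graph | Critical damping |
|---|---|
| Complete, star, barbell | $(K-2)\beta^2$ |
| 3-regular, with some edge in no triangle | $4\beta^2$ |
| Cycle, path | $2\beta^2$ |

The random walk of that work stops at a response $y$ with probability $\gamma/(\gamma+H_{yy})$. At or above the threshold, this is at least $2/3$ by (4), so a walk makes at most half a move on average.

**Perpetual circling.** Let $k=2$ and $z=\xi-(\frac14,0)$, and take $X(\xi)=z^\perp+(\frac1{16}-\|z\|^2)z$, where $z^\perp$ is $z$ rotated by a right angle. On the unit circle, $\langle X(\xi),\xi\rangle\le\frac14-\frac38<0$. The field has angular velocity one and points strictly into the annulus $\frac18\le\|z\|\le\frac38$, whose interior contains $\xi=0$. For small $\varepsilon$ and $\eta$, the iterates of Theorem 6.4 therefore wind around this annulus forever. Four parameters suffice, on every graph and for every $0<\gamma<\Gamma$.

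## 8 CONCLUSION AND PERSPECTIVE

An explicit local quantity of the comparison graph separates guaranteed convergence of PDPO from arbitrary dynamics. The obstruction comes from linearization. Replacing $q_{yz}$ in (6) by the true probability $\sigma(u_y-u_z+s_{yz})$ gives the proximal direction, which is a negative multiple of the gradient of a convex function for every $\gamma>0$ (Moreau, 1965).

Our negative results concern fixed damping and worst-case features, and their constructions use large reward gaps. They are consistent with the local theorems and the experiments of Anonymous (2027). If the features can represent all score differences of all prompts independently, every zero of $F$ is optimal. Whether cycles persist up to the same threshold in that case remains open.

## A PROOFS FOR THE CONVERGENT REGIME

In this section $\gamma\ge\Gamma$. By (4), (6) and Proposition 4.2, we have $\Delta\le2\gamma$ and $|s_{yz}|\le2\Delta/\gamma\le4$.

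### A.1 Cocoercivity of the preconditioned direction

The proof compares the two Laplacians in (8) one vertex at a time.

*Proof of Proposition 4.3.* Fix an edge and drop its indices. By (9) and Proposition 4.2, $n\min\{\sigma,1-\sigma\}^2\le\widetilde h\le n$. Hence
$$0<\widetilde h\le n,\qquad h^2/\widetilde h\le n.\tag{13}$$
Put $\rho=3\widetilde h/(2h)$. We claim that
$$h(\rho+\rho^{-1}-2)\le\tfrac34n.\tag{14}$$
If $\rho\le1$, the left side is at most $h/\rho\le\frac23n$ by (13). If $\rho\ge1$, let $\chi=|1-2\sigma|$. Then $h=n(1-\chi^2)/4$, and (9) gives $\rho\le\frac32(1+4\chi)$. The left side is therefore at most
$$h(\rho-1)\le\tfrac n4(1-\chi^2)\big(\tfrac12+6\chi\big)\le n\big(\tfrac18+\tfrac1{\sqrt3}\big)<\tfrac34n.$$

Given $x\in\mathbb R^K$, let $v=(H+\gamma I)^{-1}x$, $E=v^\top\widetilde Hv$ and $E_y=\sum_z\widetilde h_{yz}(v_y-v_z)^2$. Then $\sum_yE_y=2E$ and
$$x^\top Mx=\gamma E+\langle\widetilde Hv,Hv\rangle.$$
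The inequality $ab\ge-\frac16(\frac32a-b)^2$, the Cauchy–Schwarz inequality and (14) give, with sums over the neighbors of $y$,
$$
\begin{aligned}
(\widetilde Hv)_y(Hv)_y&\ge-\frac16\Big(\sum_z\big(\tfrac32\widetilde h_{yz}-h_{yz}\big)(v_y-v_z)\Big)^2\\
&\ge-\frac{E_y}4\sum_zh_{yz}\big(\rho_{yz}+\rho_{yz}^{-1}-2\big)\ \ge\ -\frac{3\Delta}{16}E_y.
\end{aligned}
$$
Summing over $y$ yields $x^\top Mx\ge(\gamma-\frac38\Delta)E\ge\gamma E/4$. By connectivity, $E>0$ unless $v$, and hence $x$, is constant.

By the Cauchy–Schwarz inequality and (13), both $(\widetilde Hv)_y^2$ and $(Hv)_y^2$ are at most $\Delta E_y$. Thus $\|\widetilde Hv\|$ and $\|Hv\|$ are at most $2\sqrt{\gamma E}$. Since $\|\widetilde H\|\le2\Delta\le4\gamma$, we obtain
$$\|Mx\|\le\gamma^{-1}\|\gamma\widetilde Hv+\widetilde HHv\|\le10\sqrt{\gamma E}.$$
Hence $\|Mx\|^2\le400\,x^\top Mx$. Take $x=u-u'$, integrate along the segment from $u'$ to $u$, and apply Jensen's inequality to obtain (10). □

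### A.2 Convergence of the parameters

We first produce a zero of $F$, and then apply the standard argument for cocoercive operators (Bauschke & Combettes, 2017).

*Proof of Theorem 5.1.* For one prompt, (6) gives
$$\gamma\langle u,d(u)\rangle=\sum_{u_y>u_z}n_{yz}(u_y-u_z)(1-q_{yz}-p_{zy}).$$
By (5), $1-q_{yz}\le5e^{-(u_y-u_z)}$, so each summand is at most $n_{yz}[2-p_{zy}(u_y-u_z)]$. The labels are positive, and every nonzero $\theta\in\mathcal W$ makes some $J_i\theta$ nonconstant. Hence $\langle\theta,F(\theta)\rangle<0$ on a large sphere in $\mathcal W$, and Brouwer's theorem gives a zero $\bar\theta\in\mathcal W$.

By Proposition 4.3, the symmetric part of $\mathrm DF$ is negative definite on $\mathcal W$ at every point. On each closed ball of $\mathcal W$ centered at $\bar\theta$, compactness therefore gives $c>0$ with
$$Z(\theta):=\langle F(\theta),\bar\theta-\theta\rangle\ge c\|\theta-\bar\theta\|^2.\tag{15}$$
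In particular, the zero is unique. In a realizable problem, the projection of $\theta^\star$ onto $\mathcal W$ is an optimal zero, so it equals $\bar\theta$.

(i) By (10), $\|F(\theta)\|^2\le\Lambda\sum_i\alpha_i\|d_i(J_i\theta)-d_i(J_i\bar\theta)\|^2\le400\Lambda Z(\theta)$. With $V_t=\|\theta^t-\bar\theta\|^2$, it follows that $V_{t+1}\le V_t-\eta Z(\theta^t)$. The iterates thus stay in one ball, and (15) gives $V_{t+1}\le(1-c\eta)V_t$.

(ii) We have $\mathbb E[V_{t+1}\mid\theta^0,\dots,\theta^t]\le V_t-\eta_tZ(\theta^t)+C\eta_t^2$, where $Z\ge0$ and the last term is summable. Under these conditions, the theorem of Robbins & Siegmund (1971) states that, almost surely, $V_t$ has a finite limit and $\sum_t\eta_tZ(\theta^t)<\infty$. By (15) and $\sum_t\eta_t=\infty$, the limit is zero. □

## B PROOFS FOR THE UNIVERSAL REGIME

In this section $0<\gamma<\Gamma$. Since $d$ is bounded, (5) shows that $q_{yz}\to1$ whenever $u_y-u_z\to+\infty$.

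### B.1 A direction that points away from the rewards

We construct a correctly ordered cut whose dominant edge has a linearized probability above one.

*Proof of Lemma 6.1.* Let $\{w,l\}$ attain the maximum in (3), and put $S=\{w\}\cup\{z\ne w,l:n_{wz}\ge n_{lz}\}$. Choose $a\in\mathbb R^K$ that is positive exactly on $S$, with $a_w=\frac12$, $a_l=-\frac12$ and $|a_y-a_z|\ge2$ for all other pairs. Choose $a'$ with distinct entries, largest at $w$, smallest at $l$, and larger on $S$ than off $S$.

Consider the scores $u=Ta$ and the labels $p_{yz}=\mathbb 1(a'_y>a'_z)$. As $T\to\infty$, equation (6) gives
$$\gamma d_w\to\sum_{z\in S\setminus\{w\}}n_{wz},\qquad\gamma d_l\to-\sum_{z\notin S\cup\{l\}}n_{lz}.$$
Thus $s_{wl}\to\Gamma/\gamma>1$. Now sum (6) over $S$. The edges inside $S$ cancel, and every cut edge other than $\{w,l\}$ contributes $O(e^{-2T})$. Hence
$$\gamma\langle\mathbf 1_S,d\rangle=\sum_{y\in S,\,z\notin S}n_{yz}\sigma_{zy}(1-\sigma_{yz}s_{yz})=n_{wl}e^{-T}\big(1-\Gamma/\gamma+o(1)\big).$$
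Fix $T$ for which this is negative, and set $b=Ta$.

Let $r=R^2\mathbf 1_S+Ra'$. As $R\to\infty$, the Bradley–Terry labels of $r$ tend to $p$, and $(r-b)/R^2\to\mathbf 1_S$. Therefore $f(0)<0$ for large $R$, which we now fix. In particular, $v$ is nonconstant. Clearly $f(1)=0$. Finally, as $\tau\to-\infty$, equation (6) gives
$$\gamma f(\tau)\to\sum_{v_y>v_z}n_{yz}(v_y-v_z)\,\sigma(r_y-r_z)>0.\qquad\square$$

### B.2 A spurious attractor

Two prompts hold the second parameter near a wrong value, while a third drives the first parameter toward its correct value.

*Proof of Proposition 6.2.* Take $b,r,v,f$ from Lemma 6.1, and let $\bar\tau<0$ be the smallest zero of $f$. Since $\log f(\tau)\to-\infty$ as $\tau\uparrow\bar\tau$, the ratio $f'/f$ is unbounded below there. Set $\tau_0=0$, and choose $\tau_1<\bar\tau$ with
$$\frac{f'(0)}{|f(0)|}+(1-\tau_1)\frac{f'(\tau_1)}{f(\tau_1)}<0.\tag{16}$$

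Let $\zeta^\star=(1,1)$. For $j=0,1$, take a prompt with
$$\text{scores }\ \zeta_1(b+\tau_jv)+\zeta_2(1-\tau_j)v,\qquad\text{rewards }\ r,\qquad\text{weight }\ \frac1{(1-\tau_j)|f(\tau_j)|}.$$
Its scores equal $r$ at $\zeta^\star$. The field $(Q_1,Q_2)$ of these two prompts satisfies
$$Q_2(1,\zeta_2)=\sum_{j=0,1}\frac{f(\tau_j+(1-\tau_j)\zeta_2)}{|f(\tau_j)|}.$$
Thus $Q_2(1,0)=0$, and $\partial_2Q_2(1,0)<0$ by (16).

The third prompt has scores $\zeta_1\delta v$, rewards $\delta v$ and weight $\mu$. Its field is $(\mu g(\zeta_1),0)$, where $g(\zeta_1)=\langle\delta v,d(\zeta_1\delta v;\delta v)\rangle$ and $g(1)=0$. Let $H_0=\nabla^2\mathcal L(0)$. By (8), as $\delta\to0$, we have $g'/\delta^2\to-v^\top(H_0+\gamma I)^{-1}H_0v<0$ uniformly on $[-1,2]$. Fix $\delta>0$ such that $g'<0$ on this interval.

The total field is $P=(\mu g+Q_1,Q_2)$. The map $(g,Q_2)$ vanishes at $(1,0)$ and has an invertible triangular Jacobian there. The implicit function theorem, applied to $(g+Q_1/\mu,Q_2)$, gives a zero $\bar\zeta$ of $P$ that tends to $(1,0)$ as $\mu\to\infty$. At $(1,0)$, the prompt $j=0$ has scores $b$, and $r-b$ is nonconstant. Hence (i) holds for large $\mu$.

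Fix a closed disc about $(1,0)$, of radius $\varrho<1$, on which $\partial_2Q_2<0$. For large $\mu$, the symmetric part of $\mathrm DP$ is negative definite on this disc, because its first diagonal entry tends uniformly to $-\infty$ while its other entries are fixed. This proves (ii) on the disc of radius $\varrho/2$ about $\bar\zeta$.

Finally, $P/\mu\to(g,0)$ uniformly, and the trajectory of $(g,0)$ from $0$ converges to $(1,0)$. For large $\mu$, the trajectory of $P$ from $0$ therefore enters the interior of the smaller disc. So do its Euler approximations (2) for small $\eta$. Inside that disc, (ii) and the bound $\|P(\zeta)\|\le C\|\zeta-\bar\zeta\|$ give (iii). □

### B.3 Density of the pulled-back directions

Lemma 6.1 will generate all polynomial gradient fields. To generate the remaining fields, we need the fact that $d$ is not a gradient.

**Lemma B.1.** *There are $\hat b,\hat r,x,x'\in\mathbb R^K$ such that*
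$$\kappa(\tau)=\langle x',\mathrm Dd(\hat b+\tau x;\hat r)x\rangle-\langle x,\mathrm Dd(\hat b+\tau x;\hat r)x'\rangle$$
*is not a polynomial.*

*Proof.* By (8), $\mathrm Dd$ is symmetric exactly when $H$ and $\widetilde H$ commute. Relabel so that $\{1,2\}$ and $\{2,3\}$ are edges. Their unit-weight Laplacians $L_{12}$ and $L_{23}$ do not commute.

Take $u=Ta$, where $(a_1,a_2,a_3)=(1,0,-1)$ and $|a_y-a_z|\ge2$ for every pair other than these two edges. As $T\to\infty$, the direction tends to $d^\infty$, where $\gamma d_y^\infty=\sum_zn_{yz}(p_{yz}-\mathbb 1(a_y>a_z))$. By (9), the commutator satisfies
$$e^{2T}[H,\widetilde H]\to n_{12}n_{23}\,(d_1^\infty-2d_2^\infty+d_3^\infty)\,[L_{12},L_{23}].$$
Changing the rewards from $0$ to the basis vector $\mathbf e_2$ raises $d_2^\infty$ and lowers $d_1^\infty$ and $d_3^\infty$. The limit is therefore nonzero for one of these two choices, which we call $\hat r$. Then $\mathrm Dd(\hat b;\hat r)$ is nonsymmetric for some $\hat b$.

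Choose $x,x'$ with $\kappa(0)\ne0$, and perturb $x$ so that its entries are distinct. As $\tau\to\infty$, we have $\widetilde H\to0$ along $\hat b+\tau x$, and hence $\kappa(\tau)\to0$. No nonzero polynomial has this property. □

*Proof of Proposition 6.3.* Let $\mathcal C$ be the closure of the fields (11). It is a closed convex cone, and $\mathcal V=\mathcal C\cap(-\mathcal C)$ is a closed subspace. By the Weierstrass theorem, it suffices to show that $\mathcal V$ contains every homogeneous polynomial field of each degree $j\ge0$. We use induction on $j$.

*Taylor terms.* Take any generator $A^\top d(u+A\xi;r')$ and replace $A$ by $\delta A$. Subtract its Taylor terms of degree below $j$, which lie in $\mathcal V$. Dividing by $\delta^{j+1}/j!$ and letting $\delta\downarrow0$ shows that
$$A^\top\mathrm D^jd(u;r')[A\xi,\dots,A\xi]\in\mathcal C\qquad\text{for all }A,u,r'.\tag{17}$$

*Gradient fields.* With the data of Lemma 6.1, take $u=b+\tau v$, $r'=r$ and $A=va^\top$, where $a\in\mathbb R^k$. The field (17) becomes $f^{(j)}(\tau)(a^\top\xi)^ja$.

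The derivative $f^{(j)}$ takes both signs. For $j=0,1$, this is immediate from Lemma 6.1. For $j\ge2$, the function $f^{(j-2)}$ would otherwise be convex or concave. It would then be constant or tend to infinity in absolute value at one end, and both are impossible for a bounded nonconstant $f$.

Hence $(a^\top\xi)^ja\in\mathcal V$. Since the powers $(a^\top\xi)^{j+1}$ span the homogeneous polynomials of degree $j+1$, the gradients of all these polynomials lie in $\mathcal V$. This settles the case $j=0$.

*Remaining fields.* Let $j\ge1$. By Lemma B.1, choose $\tau$ with $\kappa^{(j-1)}(\tau)\ne0$. In (17), take $u=\hat b+\tau x$, $r'=\hat r$ and $A=xa^\top+\delta x'c^\top$, where $a,c\in\mathbb R^k$. The term of order zero in $\delta$ lies in $\mathcal V$. Subtracting it, dividing by $\delta$ and letting $\delta\downarrow0$ gives
$$k_1(a^\top\xi)^jc+k_2\,j(a^\top\xi)^{j-1}(c^\top\xi)a\in\mathcal C,$$
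where $k_1=\langle x',\mathrm D^jd[x,\dots,x]\rangle$ and $k_2=\langle x,\mathrm D^jd[x,\dots,x,x']\rangle$. Subtracting $k_2\nabla[(a^\top\xi)^j(c^\top\xi)]\in\mathcal V$ leaves
$$(k_1-k_2)(a^\top\xi)^jc=\kappa^{(j-1)}(\tau)(a^\top\xi)^jc\in\mathcal C.$$
Since $c$ can be replaced by $-c$, we have $(a^\top\xi)^jc\in\mathcal V$. These fields span all homogeneous fields of degree $j$. □

### B.4 Simulation from the reference policy

The spurious attractor supplies the offsets in (11), and the true parameter supplies the rewards.

*Proof of Theorem 6.4.* Decrease $\varepsilon$ so that $\varepsilon<1$ and $\langle X(\xi),\xi\rangle<-\varepsilon$ on the unit sphere. By Proposition 6.3, choose a sum (11) within $\varepsilon/2$ of $X$. Take $P,\bar\zeta,\zeta^\star$ from Proposition 6.2. By linear independence, there are matrices $C_i\in\mathbb R^{K\times2}$ with
$$C_i\bar\zeta=b_i,\qquad C_i\zeta^\star=r_i.$$
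Give prompt $i$ the scores $A_i\xi+C_i\zeta$, the rewards $r_i$ and the weight $\alpha_i$. Add the three prompts of Proposition 6.2, which depend only on $\zeta$, with their weights multiplied by $\lambda>0$.

The resulting problem is realizable with $\theta^\star=(0,\zeta^\star)$. Its field has the form
$$F(\xi,\zeta)=\big(\widehat X(\xi,\zeta),\ \lambda P(\zeta)+Y(\xi,\zeta)\big),$$
where $\widehat X$ and $Y$ are bounded, smooth and independent of $\lambda$, and $\widehat X(\cdot,\bar\zeta)$ is the chosen sum. Fix a closed disc $U$ about $\bar\zeta$ on which Proposition 6.2(ii) holds, and which is small enough that
$$\|\widehat X(\xi,\zeta)-X(\xi)\|\le\varepsilon\qquad\text{on }\mathbb B\times U.\tag{18}$$

*Invariance.* By (18), $\langle\widehat X,\xi\rangle<0$ on $\partial\mathbb B\times U$. For large $\lambda$, also $\langle\lambda P+Y,\zeta-\bar\zeta\rangle<0$ on $\mathbb B\times\partial U$. By compactness, each inner product is bounded above by a negative constant near the corresponding boundary. There, a sufficiently small step decreases $\|\xi\|$ or $\|\zeta-\bar\zeta\|$, respectively, while elsewhere it cannot reach that boundary. Hence (2) maps $\mathbb B\times U$ into itself for small $\eta$.

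*Entry.* Choose $T$ such that the trajectory of $P$ from $0$ lies in the interior of $U$ at time $T$, and set $t_0=\lceil T/(\eta\lambda)\rceil$. The sequence $\zeta^t$ is an Euler scheme with step $\eta\lambda$ for $P$, with the field perturbed uniformly by $O(1/\lambda)$. By Grönwall's inequality, $\zeta^{t_0}\in U$ if we first take $\lambda$ large and then $\eta$ small. With the same order of choices,
$$\|\xi^t\|\le(T/\lambda+\eta)\sup\|\widehat X\|\le\varepsilon\qquad\text{for }t\le t_0.$$
Thus $\theta^t\in\mathbb B\times U$ for all $t\ge t_0$, and (18) gives (12). □
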